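\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}
\usepackage{cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\ez}{\mathbf{e}_3}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE \bf
Barometer-Aided Attitude and Velocity Estimation Without Maneuvers\\ at Intermediate Latitudes of a Slowly Rotating Planet
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Existing barometer-aided attitude observers assume a flat Earth, and their convergence guarantees require the vehicle to keep maneuvering. We show that the rotation of a round planet can replace these maneuvers, and that an Inertial Measurement Unit (IMU) and a barometer then determine the velocity as well. On a spherical Earth, a nine-state Riccati observer recovers the tilt and the body-frame inertial velocity, globally and exponentially, along every motion of bounded altitude and speed that regularly stays clear of each inertial plane through the Earth's center for one Schuler period (84 minutes). This duration is sharp. The Earth's rotation enforces the condition whenever the vehicle keeps away from the equator and the poles and its ground speed stays, by a fixed margin, below the local speed of that rotation. For the same motions on an oblate planet whose attraction grows toward the poles, three more states yield the full attitude, the ground velocity and the latitude, without a magnetometer. This second result assumes a flattening of hydrostatic order and a rotation rate below a threshold that we do not compute. Counterexamples show that the speed limit cannot be raised and that the equator cannot be admitted. Convergence is exact for ideal sensors, small sensor errors cause proportional estimation errors, and the observation window is of the order of a day.
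\end{abstract}

\section{INTRODUCTION}
Finding the vertical on board a moving vehicle is one of the oldest problems of inertial navigation. An accelerometer cannot tell a tilt from a horizontal acceleration, so filters that read the gravity direction from it, such as~\cite{mahony}, are exact only in unaccelerated motion. Schuler~\cite{schuler} showed how to make a vertical reference insensitive to maneuvers, but an initial error then oscillates with a period of 84 minutes instead of decaying. In classical practice an altimeter stabilizes the vertical channel~\cite{britting}, while damping the horizontal oscillation and aligning the system in motion call for an external velocity reference~\cite{titterton,savage}. Self-contained methods for finding north and latitude assume a base that is at rest or only vibrates~\cite{titterton,avrutov}. Velocity-aided nonlinear observers~\cite{hua,martin,vangoor} offer global or almost global convergence, but they too depend on a velocity sensor.

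Nyoba Tchonkeu, Berkane and Hamel~\cite{source} proposed to replace that sensor by a barometer. On a flat Earth, they cascaded a Riccati observer for the tilt with a magnetometer-based filter, and obtained almost global stability when the specific acceleration is persistently exciting (PE) in all three directions. Their later work~\cite{followup} adds flight experiments and a locally convergent design, which requires a PE horizontal acceleration. Both conditions fail at rest, in hover and in straight cruise. Moreover, no maneuver reveals the horizontal velocity in that model, since adding a constant to it changes no measurement. It is therefore natural to ask whether a barometer can do the work of a velocity sensor on a vehicle that does not maneuver for the benefit of its estimator.

In this paper we give a positive answer by keeping the curvature and the rotation of the Earth in the model. Only the IMU and the barometer are used, and no initial alignment is needed.
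\begin{itemize}
\item On a spherical Earth, the tilt and the body-frame inertial velocity are estimated globally and exponentially under a geometric condition on the path (Theorem~\ref{th:sphere}). At the Earth's actual rotation rate, and away from the equator and the poles, the condition holds for \emph{every} near-surface motion that is slower, by a fixed margin, than the local rotation speed (about $330$~m/s at latitude $45^\circ$). At such latitudes it also holds at any bounded speed in a region up to $158^\circ$ wide in longitude (Corollary~\ref{cor:earth}).
\item On an oblate planet satisfying Assumption~\ref{as:planet} and rotating slowly enough, the attitude with true heading, the ground velocity and the latitude converge exponentially from every initial estimate, under the same latitude and speed limits (Theorem~\ref{th:oblate}). Only the longitude, which is unobservable by symmetry, is left out. The threshold on the rotation rate is not computed, and we do not claim that it covers the Earth's value.
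\item The duration in the geometric condition and the speed limit are sharp, and the equator must be excluded, whatever the estimator (Proposition~\ref{pr:sharp}).
\end{itemize}
Two known ideas enter the design. Computing the strength of gravity from the altimeter is classical~\cite{britting}. Making a range measurement linear by adding quadratic states comes from single-range navigation~\cite{batista,hamel,theodosis,sifour}, where gravity, if present, is constant and convergence again rests on PE maneuvers. Here the range is the distance to the Earth's center. The new steps are an observability proof based on Sturm's theorem, which involves no condition on the acceleration, and a globally convergent coupling with an estimator of the polar axis. The results concern gyroscopes able to resolve the Earth's rate and missions lasting a day or more.

\section{PRELIMINARY MATERIAL}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $I$ for an identity matrix and $\mathbb{S}^2$ for the unit sphere of $\mathbb{R}^3$. Further, $\ez=(0,0,1)$, and $w^\times$ is the matrix of the cross product by $w$. Tuples are read as column vectors. Differential inequalities for locally Lipschitz functions hold almost everywhere.

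We use Sturm's comparison theorem in the following form~\cite[Ch.~XI]{hartman}. If $\kappa(t)\ge\kappa_0>0$ is continuous, a solution of
\begin{equation}
\ddot\phi+\kappa(t)\phi=0 \label{eq:hill}
\end{equation}
that vanishes at $t_0$ vanishes again in $(t_0,t_0+\pi/\sqrt{\kappa_0}\,]$.

For a continuous matrix function $A(t)$ with transition matrix $\Phi$ and a constant unit row vector $C$, the observability Gramian is
\[
W(t,t+T)=\frac1T\int_t^{t+T}\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,ds .
\]
Given $\lambda>0$ and $P(0)\succ0$, the Riccati equation
\begin{equation}
\dot P=AP+PA^\top+\lambda(I-PC^\top CP) \label{eq:cre}
\end{equation}
has a positive definite solution on $[0,\infty)$~\cite[Lemma~2.6]{hamel}. We set $K=\lambda PC^\top$. The bounds below are of a classical type (see~\cite{hamel}). We prove them because the dependence of the constants will matter.

\begin{lemma}\label{le:riccati}
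Let $A^\star$ be continuous, with $\|\Phi^\star(s,t)\|\le M$ for $|s-t|\le T$ and $W^\star(t,t+T)\succeq\mu I\succ0$ for $t\ge0$. There are $c_0,\underline p,\bar p>0$, depending only on $M$, $\mu$ and $\lambda T$, with the following property. If $A$ is continuous and $\|A-A^\star\|\le c_0/T$, then $\|\Phi(s,t)\|\le2M$ for $|s-t|\le T$, and $\underline pI\preceq P(t)\preceq\bar pI$ for $t\ge T$. If in addition $\dot z=(A-KC)z+w$, then $V=(z^\top P^{-1}z)^{1/2}$ satisfies
\begin{equation}
\dot V\le-\frac{\lambda}{2\bar p}\,V+\underline p^{-1/2}|w|,\qquad t\ge T. \label{eq:iss}
\end{equation}
\end{lemma}

\begin{proof}
Gronwall's inequality gives $\|\Phi-\Phi^\star\|\le M(\exp(Mc_0)-1)$ for $|s-t|\le T$. For $c_0$ small, therefore, $\|\Phi\|\le2M$ and $W\succeq\mu I/4$. Put $\theta=\lambda T$. Along any solution of $\dot z=Az+w$,
\begin{equation}
\frac{d}{dt}z^\top P^{-1}z=\lambda|Cz|^2+\frac{|w|^2}{\lambda}-\lambda\Big|P^{-1}z-\frac w\lambda\Big|^2 . \label{eq:square}
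\end{equation}
Fix $t\ge T$ and a unit vector $d$. Take first $z(s)=(1-(t-s)/T)\Phi(s,t)d$, for which $w=\Phi(s,t)d/T$. Integrating \eqref{eq:square} over $[t-T,t]$ gives $d^\top P(t)^{-1}d\le4M^2(\theta+1/\theta)$. Take next $w=\lambda P^{-1}z$ and $z(t)=d$. Then
\[
d^\top P(t)^{-1}d\ge\mathcal E:=\int_{t-T}^t\big(\lambda|Cz|^2+|w|^2/\lambda\big)\,ds .
\]
By variation of constants, $|z(s)-\Phi(s,t)d|^2\le4M^2\theta\mathcal E$. Since $|\Phi(t-T,t)d|\ge1/(2M)$,
\[
\frac{\mu}{16M^2}\le\frac1T\int_{t-T}^t|C\Phi(s,t)d|^2ds\le\Big(\frac2\theta+8M^2\theta\Big)\mathcal E .
\]
This proves both bounds on $P$. Finally, for $\dot z=(A-KC)z+w$ the derivative of $V^2$ is $-\lambda|P^{-1}z|^2-\lambda|Cz|^2+2z^\top P^{-1}w$, which yields \eqref{eq:iss}.
\end{proof}

\section{PROBLEM DESCRIPTION}
Let $\mathcal I$ be a nonrotating frame centered at the planet, with $\ez$ along the polar axis. Lengths are measured in mean planetary radii, and the time unit is chosen to make the gravitational parameter equal to one. The planet turns about $\ez$ at the rate $\nu>0$. For the Earth, the time unit is about $805$~s and $\nu\approx0.0587$.

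The position $p$, velocity $v$ and orientation $R\in\mathrm{SO}(3)$ of the vehicle in $\mathcal I$ obey
\begin{equation}
\dot p=v,\qquad \dot v=Ra+G(p),\qquad \dot R=R\omega^\times, \label{eq:plant}
\end{equation}
where $G$ is the gravitational field. The IMU supplies the angular velocity $\omega$ and the specific acceleration $a$. These signals are continuous and need not be bounded. The barometer supplies $y$, equal to one plus the altitude. Let $\xi=\ez^\top p/|p|$ be the sine of the geocentric latitude. In the \emph{spherical model},
\begin{equation}
|p|=y,\qquad G(p)=-y^{-3}p . \label{eq:sphere}
\end{equation}
In the \emph{oblate model}, with known functions $\rho,\alpha,\beta$ of $(y,\xi)$,
\begin{equation}
\begin{aligned}
|p|^2&=y^2+2\nu^2\rho,\\
G(p)&=-y^{-3}p+\nu^2\Big[\alpha\frac{p}{|p|}+\beta\Big(\ez-\xi\frac{p}{|p|}\Big)\Big].
\end{aligned}\label{eq:oblate}
\end{equation}
The factor $\nu^2$ is the order of magnitude of the flattening of a planet in hydrostatic equilibrium.

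Fix $0<r_1\le1\le r_2$. A \emph{motion} is a solution of \eqref{eq:plant} on $[0,\infty)$ along which $y$ and $|p|$ lie in $[r_1,r_2]$ and $|v|$ has a finite bound $\bar v$. Its \emph{record} is the signal $(\omega,a,y)$. The Schuler period at the highest admissible altitude is
\[
\tau=2\pi r_2^{3/2}.
\]
For $\sigma\in(0,1/2)$, let $\mathcal M_\sigma$ be the set of motions that satisfy, at all times,
\begin{gather}
\sigma\le|\xi|\le1-\sigma, \label{eq:band}\\
|v-\nu\,\ez\times p|\le(1-\sigma)\,\nu\,|\ez\times p| . \label{eq:speed}
\end{gather}
The left side of \eqref{eq:speed} is the ground speed, and $\nu|\ez\times p|$ is the local speed of the planet's rotation. No lower bound is placed on the ground speed or on the acceleration. In particular, the vehicle may stand still.

The quantities to be estimated from the record are expressed through
\[
q=R^\top p,\qquad u=R^\top v,\qquad n=q/|q|,\qquad k_N=R^\top\ez .
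\]
The upward geocentric vertical $n$ is the \emph{tilt}, and $u$ is the inertial velocity in the body frame. The latitude is $\arcsin(k_N^\top n)$, and the ground velocity in the body frame is $u-\nu k_N\times q$. The attitude with respect to the geocentric north-east-down frame is
\begin{equation}
\begin{bmatrix}n\times j&j&-n\end{bmatrix}^\top,\qquad j=\frac{k_N\times n}{|k_N\times n|}. \label{eq:ned}
\end{equation}
Rotating a motion about $\ez$ does not change its record, so the longitude cannot be estimated.

\section{PROPOSED OBSERVER DESIGN}
We first construct a linear observer for $(q,u)$, which is exact in the spherical model. We then couple it with an estimator of the polar axis to treat the oblate model.

\subsection{Tilt and Velocity Estimation}
Set $\kappa=y^{-3}$, which is a measured signal, and
\[
a^\star=a+R^\top\big(G(p)+\kappa p\big).
\]
Thus $\dot v=Ra^\star-\kappa p$ in both models, and $a^\star=a$ in the spherical one. The vector
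\[
x=\big(q,\ u,\ \tfrac12|q|^2,\ q^\top u,\ \tfrac12|u|^2\big)\in\mathbb R^9
\]
satisfies, without approximation,
\begin{equation}
\dot x=A(a^\star)x+Ba^\star,\qquad Cx=\tfrac12|p|^2, \label{eq:ltv}
\end{equation}
where $Ba=(0,a,0,0,0)$, the row $C$ selects the first of the three scalar entries, and
\[
A(a)=\begin{bmatrix}
-\omega^\times&I&0&0&0\\
-\kappa I&-\omega^\times&0&0&0\\
0&0&0&1&0\\
a^\top&0&-2\kappa&0&2\\
0&a^\top&0&-\kappa&0
\end{bmatrix}.
\]
For the spherical model, the observer is
\begin{equation}
\dot{\hat x}=A(a)\hat x+Ba+K\big(\tfrac12y^2-C\hat x\big), \label{eq:obs}
\end{equation}
with $K$ obtained from \eqref{eq:cre} for $A=A(a)$. Its convergence will follow from a property of the path alone.

\begin{definition}
Let $T,\ell,\eta>0$. A motion is \emph{$(T,\ell,\eta)$-clear} if, for every $t\ge0$ and $w\in\mathbb S^2$, the window $[t,t+T]$ contains an interval of length $\ell$ on which $|w^\top p|\ge\eta$.
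\end{definition}

\begin{lemma}\label{le:sturm}
In either model, consider a $(T,\ell,\eta)$-clear motion with $\ell\ge\tau$. Let $m$ bound the norm of the transition matrix of \eqref{eq:hill} over time differences at most $T$. Then the pair $(A(a^\star),C)$ satisfies
\[
\|\Phi^\star(s,t)\|\le M\ \ (|s-t|\le T),\qquad W^\star(t,t+T)\succeq c\,\frac\ell T\,I,
\]
where $M,c>0$ depend only on $r_2$, $\bar v$, $\eta$ and $m$.
\end{lemma}

\begin{proof}
Let $d=(d_q,d_u,d_0,d_1,d_2)$ solve $\dot d=A(a^\star)d$, and put $e=Rd_q$. Then $\dot e=Rd_u$ and $\ddot e+\kappa e=0$. Define
\begin{gather*}
\zeta_0=d_0-p^\top e,\qquad \zeta_2=d_2-v^\top\dot e,\\
\zeta_1=d_1-v^\top e-p^\top\dot e .
\end{gather*}
Because $\dot v=Ra^\star-\kappa p$, the acceleration cancels when these are differentiated:
\begin{equation}
\dot\zeta_0=\zeta_1,\qquad\dot\zeta_1=2\zeta_2-2\kappa\zeta_0,\qquad\dot\zeta_2=-\kappa\zeta_1 . \label{eq:zeta}
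\end{equation}
Fix $t$, and let $\phi(s)\in\mathbb R^2$ solve \eqref{eq:hill} with $[\phi(t)\ \dot\phi(t)]=I$. Then $e=E\phi$ for a constant $E\in\mathbb R^{3\times2}$. The solutions of \eqref{eq:zeta} are $(\phi^\top S\phi,\,2\phi^\top S\dot\phi,\,\dot\phi^\top S\dot\phi)$ with $S$ constant and symmetric, since these functions solve \eqref{eq:zeta} and realize all initial values. The output $g=Cd$ is therefore
\begin{equation}
g=p^\top E\phi+\phi^\top S\phi . \label{eq:output}
\end{equation}
The map $d\mapsto(e,\dot e,\zeta_0,\zeta_1,\zeta_2)$ and its inverse are bounded in terms of $r_2$ and $\bar v$. Hence $|d(t)|$ is comparable to $\|E\|+\|S\|$, and $|d(s)|\le M|d(t)|$ for $|s-t|\le T$.

The Wronskian $\det[\phi\ \dot\phi]$ equals one. It follows that $1/m\le|\phi|\le m$ on $[t,t+T]$ and that $b=\phi/|\phi|$ turns in a fixed direction. Sturm's theorem, applied to $s\mapsto\det[\phi(t_0)\ \phi(s)]$, shows that each half turn takes at most $\tau/2$. Thus $b$ visits the whole unit circle on every closed interval of length $\tau$.

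Choose unit vectors $b_*$ and $w$ with $Eb_*=\|E\|w$. Let $J\subset[t,t+T]$ be a closed interval of length $\ell$ on which $|w^\top p|\ge\eta$. Let $J'\subset J$ be any closed interval of length $\tau$, and put $\bar g=\max_{J'}|g|$. There are $t_\pm\in J'$ with $b(t_\pm)=\pm b_*$. With $\varrho_\pm=|\phi(t_\pm)|$, the quadratic term of \eqref{eq:output} drops out of the combination
\[
\frac{g(t_+)}{\varrho_+^2}-\frac{g(t_-)}{\varrho_-^2}
=\|E\|\Big(\frac{w^\top p(t_+)}{\varrho_+}+\frac{w^\top p(t_-)}{\varrho_-}\Big).
\]
The two terms on the right have the same sign, because $w^\top p$ does not vanish on $J$. Therefore $\|E\|\le m^3\bar g/\eta$. As $b$ visits every direction on $J'$, equation \eqref{eq:output} then gives $\|S\|\le m^2\bar g+mr_2\|E\|$. Consequently $\bar g\ge c_1|d(t)|$, where $c_1>0$ depends only on the stated quantities.

Since $|\dot g|=|d_1|\le M|d(t)|$, we have $|g|\ge c_1|d(t)|/2$ on a part of $J'$ of length at least $\min\{\tau/2,c_1/(2M)\}$. The interval $J$ contains at least $\ell/(2\tau)$ nonoverlapping intervals $J'$. Summing $\int g^2$ over them proves the Gramian bound.
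\end{proof}

\begin{theorem}\label{th:sphere}
In the spherical model, let the motion be $(T,\tau,\eta)$-clear, and let $\lambda>0$ and $P(0)\succ0$. There are $c,\gamma,\delta_0>0$, depending only on $r_1,r_2,\bar v,T,\eta,\lambda$ and $P(0)$, with the following property. If the observer \eqref{eq:obs} is fed with $\omega$, $a$ and $y$ corrupted by continuous errors of magnitude at most $\delta\le\delta_0$, then for every $\hat x(0)\in\mathbb R^9$ the error $\tilde x=\hat x-x$ satisfies
\[
|\tilde x(t)|\le c\exp(-\gamma t)|\tilde x(0)|+c\delta,\qquad t\ge0 .
\]
In particular, with exact measurements, $\tilde x=0$ is globally exponentially stable.
\end{theorem}

\begin{proof}
Lemma~\ref{le:sturm} applies with $m=\exp((1+r_1^{-3})T)$. Let $A^\star$ be the true system matrix and $A$ the one built from the corrupted signals. For $\delta\le r_1/2$, $\|A-A^\star\|$ is at most a constant times $\delta$, so Lemma~\ref{le:riccati} applies if $\delta_0$ is small. On $[0,T]$, the inequality $\dot P\preceq AP+PA^\top+\lambda I$ gives $\|P\|\le4M^2(\|P(0)\|+\lambda T)$. Hence $K$ is bounded on $[0,\infty)$.

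Since $x$ is bounded, subtracting \eqref{eq:ltv} from \eqref{eq:obs} gives $\dot{\tilde x}=(A-KC)\tilde x+w$, with $|w|$ at most a constant times $\delta$. On $[0,T]$, variation of constants with $\Phi$ and Gronwall's inequality bound $|\tilde x|$ by a constant times $|\tilde x(0)|+\delta$. For $t\ge T$, integrate \eqref{eq:iss}.
\end{proof}

The error $\delta$ may include small sensor biases. It may also represent small departures from \eqref{eq:sphere}, which act as errors in $a$ and $y$. With exact measurements, $\tilde x=0$ is an equilibrium whatever the vehicle does. The observer therefore damps the Schuler oscillation and keeps Schuler's insensitivity to maneuvers.

We now show that the rotation of the planet makes ordinary motions clear. Let $\Lambda$ be a continuous determination of the longitude of $p$ in $\mathcal I$, so that $\Lambda-\nu t$ is the longitude on the ground.

\begin{lemma}\label{le:rotation}
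The following statements hold in either model.
\begin{enumerate}
\item[(i)] Every motion in $\mathcal M_\sigma$ satisfies $|v|\le2\nu r_2$ and is $(T,\ell,\eta)$-clear with
\[
T=\frac{3\pi}{\sigma\nu},\qquad\ell=\frac{\pi}{4\nu},\qquad\eta=\frac{\sigma r_1}{2}.
\]
\item[(ii)] Every motion that satisfies \eqref{eq:band}, and whose ground longitude stays in an interval of width $L<\pi-\nu\tau$, is $(T,\tau,\eta)$-clear with $T=2\pi/\nu+\tau$ and $\eta=\sigma r_1\cos((L+\nu\tau)/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:band}, $\xi$ has a constant sign. Replacing $w$ by $-w$ if necessary, write $w=(w_\perp\cos\Lambda_w,w_\perp\sin\Lambda_w,w_3)$ with $w_\perp\ge0$ and $w_3\xi\ge0$. Whenever $\cos(\Lambda-\Lambda_w)\ge0$,
\begin{equation}
\begin{aligned}
w^\top p&=|p|\Big(|w_3\xi|+w_\perp\sqrt{1-\xi^2}\cos(\Lambda-\Lambda_w)\Big)\\
&\ge\sigma r_1\cos(\Lambda-\Lambda_w).
\end{aligned}\label{eq:side}
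\end{equation}
In case (i), \eqref{eq:speed} gives the bound on $v$, and it shows that $\dot\Lambda=(\ez\times p)^\top v/|\ez\times p|^2$ lies in $[\sigma\nu,2\nu]$. Thus $\Lambda$ reaches $\Lambda_w-\pi/4$ modulo $2\pi$ within a time $2\pi/(\sigma\nu)$. It then stays within $\pi/4$ of $\Lambda_w$ for a time at least $\pi/(4\nu)$.

In case (ii), the central meridian of the region passes through $\Lambda_w$ once in every period $2\pi/\nu$. On the interval of length $\tau$ centered at such a passage, $\Lambda$ is within $(L+\nu\tau)/2$ of $\Lambda_w$ modulo $2\pi$. In both cases \eqref{eq:side} concludes the proof.
\end{proof}

For the Earth and $r_2=1.01$, that is, for altitudes up to about $60$~km, one has $\nu\tau<22^\circ$. Hence $\ell\ge\tau$ in case (i), and $L=158^\circ$ is allowed in case (ii).

\begin{corollary}\label{cor:earth}
On a spherical Earth turning at its actual rate, with $r_2=1.01$, the conclusion of Theorem~\ref{th:sphere} holds for every motion in $\mathcal M_\sigma$. It also holds, without the speed limit \eqref{eq:speed}, for every motion that satisfies \eqref{eq:band} and spans at most $158^\circ$ of ground longitude.
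\end{corollary}

\subsection{Attitude and Latitude Estimation on an Oblate Planet}
Oblateness destroys the linearity of \eqref{eq:ltv}, because $a^\star$ and $|p|$ now depend on the unknown polar axis. It also makes that axis observable, because the attraction at a given altitude varies with latitude. By \eqref{eq:oblate}, the radial attraction is $y^{-2}+\nu^2y^{-4}\psi$ up to terms of order $\nu^4$, where
\[
\psi(y,\xi)=\rho(y,\xi)-y^4\alpha(y,\xi).
\]

\begin{assumption}\label{as:planet}
The functions $\rho,\alpha,\beta$, which may depend on $\nu$, have $C^2$ norms at most $M_0\ge1$ on $[r_1,r_2]\times[-1,1]$. The functions $\rho$ and $\alpha$ are even in $\xi$, and $\beta$ is odd. Moreover, $\partial_\xi\psi\ge1/M_0$ for $\xi\in[\sigma/2,1]$.
\end{assumption}

The last condition says that the attraction grows toward the poles. Near the Earth's surface, a first-order expansion in the flattening $f$ and the zonal coefficient $J_2$ gives $\nu^2\psi\approx(2f-\frac92J_2)\xi^2$ plus a constant, so that $\partial_\xi\psi\approx1.06\,\xi$.

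Along a motion in $\mathcal M_\sigma$, let $k=\operatorname{sign}(\xi)\,k_N$ be the direction of the nearer pole. Then $\dot k=-\omega^\times k$ and $k^\top n=|\xi|$. Fix a smooth function $\chi$ with $\chi(s)=s$ on $[\sigma,1-\sigma]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[\sigma/2,1]$. Its values lie in $[\sigma/2,1]$. Fix also a smooth, compactly supported function $\varpi$ equal to one on $[-1,1]$. For arbitrary arguments $y\in[r_1,r_2]$, $|n|\le1$ and $k\in\mathbb R^3$, define
\begin{align*}
\Gamma(y,n,k)&=\alpha\big(y,\chi(k^\top n)\big)\,n\\
&\quad+\beta\big(y,\chi(k^\top n)\big)\,\varpi(|k|)\,(I-nn^\top)k,\\
H(y,n,k)&=\rho\big(y,\chi(k^\top n)\big),\\
N(n,k)&=k^\top n-\chi(k^\top n).
\end{align*}
At the true values, $N=0$ and, by parity,
\[
a^\star=a+\nu^2\Gamma(y,n,k),\qquad Cx=\tfrac12y^2+\nu^2H(y,n,k).
\]
Let $\hat q,\hat u$ be the first two blocks of $\hat x$, and let $\hat n=\hat q/\max\{|\hat q|,r_1\}$. With an axis estimate $\hat k\in\mathbb R^3$, form the corrected signals
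\[
\hat a=a+\nu^2\Gamma(y,\hat n,\hat k),\qquad Y=\tfrac12y^2+\nu^2H(y,\hat n,\hat k).
\]
The observer is
\begin{subequations}\label{eq:obs2}
\begin{align}
\dot{\hat x}&=A(\hat a)\hat x+B\hat a+K(Y-C\hat x),\\
\dot{\hat k}&=-\omega^\times\hat k-\varepsilon\nu\,\iota\,\hat n,\\
\iota&=\nu^{-2}\big(Y-\tfrac12|\hat q|^2\big)+N(\hat n,\hat k),
\end{align}
\end{subequations}
where $\varepsilon>0$ is a gain and $K$ is obtained from \eqref{eq:cre} with $A=A(\hat a)$ and $\lambda=\nu$. The innovation $\iota$ acts as a gravimeter: a wrong latitude gives a wrong attraction, which displaces $\hat q$ vertically.

\begin{theorem}\label{th:oblate}
Fix $\sigma,r_1,r_2,M_0,\chi$ and $\varpi$. There are $\nu_0,c>0$ such that the following holds for all $\nu,\varepsilon\in(0,\nu_0]$, every oblate model satisfying Assumption~\ref{as:planet}, and every motion in $\mathcal M_\sigma$. For any $\hat x(0)\in\mathbb R^9$, $\hat k(0)\in\mathbb R^3$ and $P(0)\succ0$, the solution of \eqref{eq:obs2} exists on $[0,\infty)$, and
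\begin{equation}
\sup_{t\ge0}\ \exp(c\varepsilon\nu t)\big(|\hat x-x|+|\hat k-k|\big)<\infty . \label{eq:rate}
\end{equation}
The attitude \eqref{eq:ned}, the ground velocity and the latitude computed from $\hat q$, $\hat u$ and
\[
\hat k_N=\operatorname{sign}\big(\hat k^\top(\hat q\times\hat u)\big)\,\hat k
\]
are well defined after a finite time, and their errors decay at the same rate. If the measurements carry continuous errors of magnitude at most $\delta\le\varepsilon\nu^2$, then $\limsup_{t\to\infty}(|\hat x-x|+|\hat k-k|)\le c'\delta$, where $c'$ depends on $\nu$ and $\varepsilon$ but not on the motion or the initial state. (A corrupted $y$ is first clipped to $[r_1,r_2]$.)
\end{theorem}

\begin{proof}
The constants $c_i>0$ and those implied by $\cO(\cdot)$ depend only on the data fixed in the first sentence of the statement. We decrease $\nu_0\le1$ finitely many times. The measurements are exact until the last step.

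Multiplying every three-dimensional block by $R(t)$, and conjugating $P$ by $\operatorname{diag}(R,R,I)$, preserves all norms. It turns the equations into the same equations with $\omega=0$ and with $Ra$ in place of $a$. We may thus assume that $R\equiv I$, so that $k$ is constant and $\dot q=u$. Write $A^\star=A(a^\star)$, $\hat A=A(\hat a)$, $\tilde x=\hat x-x$, $\tilde q=\hat q-q$ and $\tilde k=\hat k-k$.

\emph{Step 1: coarse convergence.}
The functions $\Gamma$ and $H$ are bounded, so $P$ and $\hat x$ cannot escape in finite time. Neither can $\hat k$, whose equation has linear growth in $\hat k$.

By Lemma~\ref{le:rotation}, $u$, $\dot n$ and $\dot\xi$ are $\cO(\nu)$. For small $\nu$, the implicit function theorem applied to \eqref{eq:oblate} shows that $y$ is $C^1$, with
\[
(y+\nu^2\partial_y\rho)\,\dot y=p^\top v-\nu^2\dot\xi\,\partial_\xi\rho .
\]
Hence $\dot y$ and $\dot\kappa$ are $\cO(\nu)$. The energy $\dot\phi^2+\kappa\phi^2$ of a scalar solution of \eqref{eq:hill} has derivative $\dot\kappa\phi^2$, so it changes by a bounded factor over the time $T=3\pi/(\sigma\nu)$. Lemma~\ref{le:sturm} thus applies with $m=\cO(1)$ and $\ell/T=\sigma/12$. Moreover, $\lambda T=3\pi/\sigma$ and $\|\hat A-A^\star\|=\cO(\nu^2)\le c_0/T$. The constants of Lemma~\ref{le:riccati} are therefore independent of $\nu$ and $\varepsilon$, and $K=\cO(\nu)$ for $t\ge T$.

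For $d_q,d_u\in\mathbb R^3$, let
\[
\cL(d_q,d_u)=\big(d_q,\ d_u,\ q^\top d_q,\ u^\top d_q+q^\top d_u,\ u^\top d_u\big).
\]
This linear map has norm $\cO(1)$, and the error equation is
\begin{equation}
\dot{\tilde x}=(\hat A-KC)\tilde x+\cL(0,\hat a-a^\star)+K(Y-Cx). \label{eq:err}
\end{equation}
Its last two terms are $\cO(\nu^2)$ for $t\ge T$. By \eqref{eq:iss}, there is $t_1\ge T$ such that
\begin{equation}
|\tilde x(t)|\le c_1\nu,\qquad t\ge t_1. \label{eq:coarse}
\end{equation}
From now on, $t\ge t_1$.

\emph{Step 2: the innovation.}
We separate from $\tilde x$ the static response to the axis error. Put
\begin{gather*}
D=\Gamma(y,n,\hat k)-\Gamma(y,n,k),\qquad\Delta=y^3D,\\
\Xi=\cL(\Delta,0),\qquad Z=\nu^{-2}\tilde x-\Xi,
\end{gather*}
and let $Z_q,Z_u$ be the first two blocks of $Z$. Write $\Sigma=|Z|+|\tilde k|$. The derivatives of $\Gamma$ and $H$ with respect to $k$ are bounded. In particular, $\Xi=\cO(|\tilde k|)$ and $\tilde x=\cO(\nu^2\Sigma)$.

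The derivatives of $\Gamma$, $H$ and $N$ with respect to $n$, evaluated at $\hat k$, are $\cO(1+|\tilde k|)$, and $|\hat n-n|\le|\tilde q|/r_1$. Replacing $\hat n$ by $n$ in any of these three functions therefore causes an error
\begin{equation}
\cO\big(|\tilde q|+|\tilde k||\tilde q|\big)=\cO\big(\nu^2|Z|+\nu|\tilde k|\big), \label{eq:replace}
\end{equation}
where \eqref{eq:coarse} was used for the product.

Since $\tilde q=\nu^2(Z_q+\Delta)$, the innovation is
\begin{align*}
\iota={}&H(y,\hat n,\hat k)-H(y,n,k)+N(\hat n,\hat k)\\
&-q^\top\Delta-q^\top Z_q-\tfrac12\nu^{-2}|\tilde q|^2 .
\end{align*}
The last term is $\cO(\nu\Sigma)$. The $\beta$ terms of $D$ are orthogonal to $q$, and $|q|=y+\cO(\nu^2)$, so
\[
q^\top\Delta=y^4\big[\alpha(y,\chi(\hat k^\top n))-\alpha(y,k^\top n)\big]+\cO(\nu^2|\tilde k|).
\]
Let $F(y,s)=\psi(y,\chi(s))+s-\chi(s)$. Together with \eqref{eq:replace}, these relations give
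\[
\iota=F(y,\hat k^\top n)-F(y,k^\top n)-q^\top Z_q+\cO(\nu\Sigma).
\]
By Assumption~\ref{as:planet}, $\partial_sF=\chi'\partial_\xi\psi+1-\chi'$ lies in an interval $[1/M_0,c_2]$. Hence, for a continuous function $\vartheta(t)$ with values in that interval,
\begin{equation}
\iota=\vartheta\,n^\top\tilde k-q^\top Z_q+\cO(\nu\Sigma). \label{eq:iota}
\end{equation}
In particular, $\iota=\cO(\Sigma)$ and $\dot{\hat k}=\cO(\varepsilon\nu\Sigma)$.

\emph{Step 3: the dynamics of $Z$.}
The derivatives $\partial_y\Gamma$ and $\partial_n\Gamma$ at $(y,n,\hat k)$ differ from those at $(y,n,k)$ by $\cO(|\tilde k|)$. This follows from the $C^2$ bound when $|\tilde k|\le1$, and from their linear growth when $|\tilde k|\ge1$. Therefore
\begin{equation}
\dot\Delta=\cO\big(\nu|\tilde k|+|\dot{\hat k}|\big)=\cO\big(\varepsilon\nu|Z|+\nu|\tilde k|\big). \label{eq:Deltadot}
\end{equation}
Using $\dot u=a^\star-\kappa q$ and $\kappa\Delta=D$, one checks row by row that $\dot\Xi=A^\star\Xi+\cL(\dot\Delta,D)$. Subtracting this from $\nu^{-2}$ times \eqref{eq:err} gives
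\begin{align*}
\dot Z={}&(\hat A-KC)Z+(\hat A-A^\star-KC)\Xi\\
&+\cL\big(-\dot\Delta,\ \Gamma(y,\hat n,\hat k)-\Gamma(y,n,\hat k)\big)\\
&+K\big(H(y,\hat n,\hat k)-H(y,n,k)\big).
\end{align*}
By \eqref{eq:replace} and \eqref{eq:Deltadot},
\begin{equation}
\dot Z=(\hat A-KC)Z+\cO\big((\varepsilon+\nu)\nu|Z|+\nu|\tilde k|\big). \label{eq:Z}
\end{equation}
For small $\nu_0$, inequality \eqref{eq:iss} then shows that $V=(Z^\top P^{-1}Z)^{1/2}$ satisfies
\begin{equation}
\dot V\le-c_3\nu V+\cO(\nu|\tilde k|). \label{eq:V}
\end{equation}

\emph{Step 4: the axis error.}
By \eqref{eq:iota}, and since $|\hat n-n|=\cO(\nu)$,
\[
\dot{\tilde k}=-\varepsilon\nu\vartheta\,nn^\top\tilde k+\varepsilon\nu\,nq^\top Z_q+\cO(\varepsilon\nu^2\Sigma).
\]
The middle term is too large for a direct small-gain argument. However, it oscillates at the Schuler frequency and can be removed by a change of variables, as in averaging theory. The second block of \eqref{eq:Z} reads $\dot Z_u=-\kappa Z_q+\cO(\nu\Sigma)$, and the matrix $y^3nq^\top$ has derivative $\cO(\nu)$. Hence
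\[
\bar k=\tilde k+\varepsilon\nu\,y^3nq^\top Z_u
\]
satisfies
\begin{equation}
\dot{\bar k}=-\varepsilon\nu\vartheta\,nn^\top\bar k+\cO(\varepsilon\nu^2\Sigma). \label{eq:kbar}
\end{equation}
Let $\Psi$ be the transition matrix of $-\varepsilon\nu\vartheta nn^\top$. It has norm at most one in forward time, and
\[
\Psi(t+T,t)=I-\varepsilon\nu\int_t^{t+T}\vartheta\,nn^\top ds+\cO(\varepsilon^2).
\]
Lemma~\ref{le:rotation} gives $\int_t^{t+T}nn^\top ds\succeq\ell(\eta/r_2)^2I$, with $\nu\ell=\pi/4$. For small $\varepsilon$ it follows that $\|\Psi(t+T,t)\|\le1-c_4\varepsilon$. Thus
\[
\|\Psi(t,s)\|\le2\exp\big(-2\gamma(t-s)\big),\qquad t\ge s,
\]
with $\gamma=c\varepsilon\nu$ for some $c\in(0,c_3/2]$.

\emph{Step 5: closing the loop.}
For $t_2>t_1$, let $\|z\|_*$ denote the maximum of $\exp(\gamma(t-t_1))|z(t)|$ over $[t_1,t_2]$. Integrating \eqref{eq:V} and \eqref{eq:kbar}, and using $|\tilde k-\bar k|=\cO(\nu|Z|)$, we obtain
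\begin{equation}
\begin{aligned}
\|Z\|_*&\le c_5\big(|Z(t_1)|+\|\tilde k\|_*\big),\\
\|\tilde k\|_*&\le2|\bar k(t_1)|+c_6\nu\big(\|Z\|_*+\|\tilde k\|_*\big).
\end{aligned}\label{eq:gain}
\end{equation}
If $c_6(1+c_5)\nu_0\le1/2$, both norms are bounded independently of $t_2$. This proves \eqref{eq:rate}.

The hemisphere is identified because the inertial motion is always eastward:
\[
k_N^\top(q\times u)=\dot\Lambda\,|\ez\times p|^2\ge\sigma^2\nu r_1^2 .
\]
The sign in the definition of $\hat k_N$ is thus correct after a finite time. By \eqref{eq:band}, the attitude, ground velocity and latitude are smooth functions of $(q,u,k_N)$ near a compact set containing the true values. Their errors therefore decay at the rate $\gamma$.

\emph{Step 6: measurement errors.}
Errors of size $\delta\le\varepsilon\nu^2$ change $\hat A$, $\hat a$ and $Y$ by $\cO(\delta)$, so Step~1 is unaffected. The gyroscope error adds to $\dot{\hat k}$ a term $\cO(\delta|\hat k|)=\cO(\delta+\varepsilon\nu^2|\tilde k|)$. Hence \eqref{eq:iota}--\eqref{eq:kbar} remain valid with an additional term $\cO(\delta/\nu^2)$. With unweighted maxima, \eqref{eq:gain} then holds with an additional term $\cO(\delta/(\varepsilon\nu^3))$, so $Z$ and $\tilde k$ are bounded. Their upper limits satisfy the same inequalities without the initial values, which gives the last claim.
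\end{proof}

\section{EXAMPLES AND COUNTEREXAMPLES}
Consider first a vehicle at rest on the unit sphere, a case excluded by the excitation conditions of~\cite{source,followup}. Here $\phi$ is a unit-frequency oscillation, and $p$ describes a circle of latitude at the rate $\nu$. In \eqref{eq:output}, the polar component of the position error appears at the frequency $1$ with weight $\xi$. The two equatorial components appear at the frequencies $1\pm\nu$ with weight $\sqrt{1-\xi^2}$. The quadratic term occupies the frequencies $0$ and $2$. At the Earth's rate these frequencies are distinct, so all nine modes are visible except at the equator and the poles. Physically, a horizontal velocity error reaches the vertical channel through the Coriolis acceleration, which is the classical E\"otv\"os effect.

The next result shows which hypotheses cannot be relaxed. Two motions are \emph{twins} if they have the same record. If the difference between the values of a quantity on two twins does not tend to zero, no estimator of that quantity converges on both.

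\begin{proposition}\label{pr:sharp}
\begin{enumerate}
\item[(a)] \emph{Duration.} In the spherical model with $r_1=r_2=1$, for every $\ell<\tau=2\pi$ there are twins, both $(T,\ell,\eta)$-clear for some $T$ and $\eta$, whose tilts differ by a constant nonzero angle.
\item[(b)] \emph{Speed.} Fix a nonpolar latitude. In either model, if the factor $1-\sigma$ in \eqref{eq:speed} is replaced by $1$, there are twins at that latitude with different constant attitudes. In the spherical model, if it is replaced by any factor larger than $1$, there are twins arbitrarily near that latitude whose tilts differ by a constant nonzero angle.
\item[(c)] \emph{Equator.} Let $r_1<1<r_2$. In the spherical model, and under Assumption~\ref{as:planet} for small $\nu$, there are twins arbitrarily near the equator, with arbitrarily small ground speed, whose tilt difference does not tend to zero.
\item[(d)] \emph{Oblateness.} In the spherical model, $\mathcal M_\sigma$ contains twins whose latitude difference does not tend to zero.
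\end{enumerate}
\end{proposition}

\begin{proof}
On the unit sphere with $R\equiv I$, the record is $(0,\ddot p+p,1)$. Two such motions are twins whenever their difference $e$ solves $\ddot e+e=0$.

(a) Let $b(t)=(\cos t,\sin t,0)$. For $d\in(0,1)$ and a smooth periodic function $h$ with $|h|\le1/2$, the paths
\[
p_\pm=\pm d\,b+\sqrt{1-d^2}\,\big(h\,\dot b+\sqrt{1-h^2}\,\ez\big)
\]
are twins at the constant distance $2d$. Suppose that $h(t)=-\frac12\sin(t-t_0)$ on $[t_0-\pi,t_0+2\pi]$. For a unit vector $w=w_\perp b(t_0)+w_3\ez$ with $w_\perp,w_3\ge0$, and with $s=t-t_0$, we have on this interval
\begin{align*}
w^\top p_\pm\ge{}&w_\perp\big[\pm d\cos s+\tfrac12\sqrt{1-d^2}\sin^2s\big]\\
&+\tfrac12\sqrt{1-d^2}\,w_3 .
\end{align*}
Since $\ell/2<\pi$, for small $d$ the bracket is positive on $|s|\le\ell/2$ for $p_+$, and on $|s-\pi|\le\ell/2$ for $p_-$. On these intervals $w^\top p_\pm\ge2\eta$, for some $\eta>0$ independent of $w$ and $t_0$.

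Choose finitely many times $t_j$, at least $4\pi$ apart, that form an $\eta$-net modulo $2\pi$. Choose $h$ of the above form around each $t_j$, with a period that is a large multiple of $2\pi$. Up to sign, every unit vector is within $\eta$ of a vector $w$ associated with some $t_j$. Both motions are thus $(T,\ell,\eta)$-clear, with $T$ equal to twice the period.

(b) Let $p\equiv p_0$ be fixed in $\mathcal I$. Its ground speed is exactly $\nu|\ez\times p_0|$. All constant rotations $R$ that fix $G(p_0)$ produce the same record. For the second claim, let $p_0,b_1,b_2$ be orthonormal and take
\[
p_\pm=\sqrt{1-d^2}\,p_0\pm d\,(b_1\cos t+b_2\sin t).
\]
These twins have ground speeds at most $\nu|\ez\times p_\pm|+d$, and $d>0$ can be arbitrarily small.

(c) The function $h\mapsto\ez^\top G(1,0,h)$ is odd, and its derivative at zero is $-1$ in the spherical model and $-1+\cO(\nu^2)$ in the oblate one. Hence $\ddot h=\ez^\top G(1,0,h)$ has arbitrarily small nonzero periodic solutions. Take $R\equiv I$ and $p_\pm=(\cos\nu t,\sin\nu t,\pm h(t))$. The third component of $\ddot p_\pm-G(p_\pm)$ vanishes, while the first two components and $y$ are even in $h$. The two motions are therefore twins, and their ground speed is $|\dot h|$.

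(d) Let $(p,R)$ be at rest on the unit sphere with $\xi=1/2$. For every constant $U\in\mathrm{SO}(3)$, the motion $(Up,UR)$ is a twin with ground speed $\nu|(U\ez-\ez)\times Up|$. If $U$ is close to $I$, it belongs to $\mathcal M_\sigma$. If also $U\ez\ne\ez$, its latitude is periodic and not constant.
\end{proof}

When $\ell>\pi$, the specific acceleration in (a) is PE in all three directions. Indeed, it is periodic, and $w^\top Ra\equiv0$ would make $w^\top p_\pm$ a unit-frequency sinusoid, which vanishes in every closed interval of length $\pi$. Thus the excitation condition of~\cite{source}, read in the frame $\mathcal I$, does not by itself guarantee observability on a round Earth.

\section{CONCLUSION}
We have shown that, at intermediate latitudes and below a sharp speed limit, the rotation of the planet lets a barometer take the place of a velocity sensor without any maneuver. In the spherical model, at the Earth's actual rotation rate, a linear Riccati observer recovers the tilt and the inertial velocity globally and exponentially (Theorem~\ref{th:sphere} and Corollary~\ref{cor:earth}). On an oblate planet that satisfies Assumption~\ref{as:planet} and rotates slowly enough, the same two sensors determine the whole navigation state except the longitude (Theorem~\ref{th:oblate}). Proposition~\ref{pr:sharp} shows that the speed limit and the exclusion of the equator bind every estimator. It remains to determine whether the threshold of Theorem~\ref{th:oblate} includes the Earth, and what accuracy can be reached in the presence of gravity anomalies and weather-induced pressure variations.

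\begin{thebibliography}{99}

\bibitem{mahony} R.~Mahony, T.~Hamel, and J.-M.~Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{schuler} M.~Schuler, ``Die St\"orung von Pendel- und Kreiselapparaten durch die Beschleunigung des Fahrzeuges,'' \emph{Physikalische Zeitschrift}, vol.~24, pp.~344--350, 1923.

\bibitem{britting} K.~R.~Britting, \emph{Inertial Navigation Systems Analysis}. Wiley, 1971.

\bibitem{titterton} D.~H.~Titterton and J.~L.~Weston, \emph{Strapdown Inertial Navigation Technology}, 2nd~ed. IEE, 2004.

\bibitem{savage} P.~G.~Savage, ``Coarse leveling of INS attitude under dynamic trajectory conditions,'' Strapdown Associates, Rep. SAI-WBN-14007, 2015.

\bibitem{avrutov} V.~Avrutov, S.~Lakoza, L.~Ryzhkov, and O.~Sapegin, ``Inertial position determination under vibration,'' \emph{Vibrations in Physical Systems}, vol.~31, 2020201, 2020.

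\bibitem{hua} M.-D.~Hua, P.~Martin, and T.~Hamel, ``Velocity-aided attitude estimation for accelerated rigid bodies,'' arXiv:1411.3953, 2014.

\bibitem{martin} P.~Martin, I.~Sarras, M.-D.~Hua, and T.~Hamel, ``A global exponential observer for velocity-aided attitude estimation,'' arXiv:1608.07450, 2016.

\bibitem{vangoor} P.~van Goor, T.~Hamel, and R.~Mahony, ``Constructive equivariant observer design for inertial velocity-aided attitude,'' arXiv:2209.03564, 2022.

\bibitem{source} M.~Nyoba Tchonkeu, S.~Berkane, and T.~Hamel, ``Barometer-aided attitude estimation,'' arXiv:2509.13649, 2025.

\bibitem{followup} M.~Nyoba Tchonkeu, S.~Berkane, and T.~Hamel, ``Attitude estimation using inertial and barometric measurements,'' arXiv:2607.13254, 2026.

\bibitem{batista} P.~Batista, C.~Silvestre, and P.~Oliveira, ``Single range aided navigation and source localization: Observability and filter design,'' \emph{Systems \& Control Letters}, vol.~60, no.~8, pp.~665--673, 2011.

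\bibitem{hamel} T.~Hamel and C.~Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016.

\bibitem{theodosis} D.~Theodosis, S.~Berkane, and D.~V.~Dimarogonas, ``State estimation for a class of linear systems with quadratic output,'' \emph{IFAC-PapersOnLine}, vol.~54, no.~9, 2021.

\bibitem{sifour} O.~Sifour, S.~Berkane, and A.~Tayebi, ``Cascaded tightly-coupled observer design for single-range-aided inertial navigation,'' arXiv:2512.06198, 2025.

\bibitem{hartman} P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\end{thebibliography}

\end{document}
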